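# An Elementary Proof of Robust Global Pose Stabilization by Hybrid Dual Quaternion Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the hysteresis controller of Kussaba, Figueredo, Ishihara and Adorno for rigid body kinematics in unit dual quaternions. For all positive gains and every hysteresis parameter in $(0,1)$, we prove their stability and robustness theorems without using any theorem on hybrid systems. The attitude error and the squared translation error obey two closed scalar equations, from which global asymptotic stability follows by monotonicity. Multiplying the original Lyapunov function by one bounded factor then yields robustness. The argument also sharpens the conclusions: unperturbed solutions jump at most once, convergence is exponential, and the admissible size of the perturbations does not depend on the initial pose.

## 1. Introduction

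Steering a rigid body to a prescribed position and attitude is a basic task in robotics and spacecraft control, and unit dual quaternions describe both quantities by a single algebraic object. No continuous state feedback can perform this task globally, because of the topology of the rotation group [1]. For attitude alone, Mayhew, Sanfelice and Teel [2] obtained robust global stability by adding a binary memory state with hysteresis.

Kussaba, Figueredo, Ishihara and Adorno [3] extended this design to the full pose. Their main theorem states that the two dual quaternions $\pm1$ representing the target form an asymptotically stable set. A companion theorem states that this stability is robust on every compact set of initial conditions.

Their proof writes the closed loop in coordinates, differentiates a Lyapunov function, and verifies the regularity conditions of hybrid systems theory. It then invokes three general results of Goebel, Sanfelice and Teel [4]: a Lyapunov theorem, a characterization of stability by $\mathcal{KL}$ bounds, and a robustness theorem. The bound on the number of jumps is referred to [2].

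### *Contributions*

We replace this chain by a direct argument with two steps.

1. The closed loop induces a triangular system in two real variables, both monotone (Lemma 1). This proves the main theorem and shows that at most one jump occurs (Theorem 2).
2. A bounded multiple of the Lyapunov function of [3] decreases in proportion to its value, along both flows and jumps (Lemma 4). A degree count shows that this decrease absorbs small perturbations on the whole state space (Theorem 5).

The only analytic tools are existence and continuation for ordinary differential equations and the integration of a linear differential inequality. We need no matrix representation, semicontinuity check, invariance principle or compactness of sets of solutions.

### *Notation*

Quaternions are written in bold, and dual quaternions are also underlined.

| Symbol | Meaning |
|---|---|
| $\mathbb H$ | the quaternions, identified with $\mathbb R^4$ |
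| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$ | Euclidean inner product and norm (in $\mathbb R^8$ for dual quaternions) |
| $\mathbb B$ | closed unit ball of $\mathbb R^9$ |
| $\overline{\mathrm{co}}$ | closed convex hull |
| $f^+$ | value of $f$ after a jump |
| $\mathcal{KL}$ | continuous functions $\beta(r,\tau)$ that vanish at $r=0$, increase strictly in $r$, and decrease to $0$ as $\tau\to\infty$ |

## 2. Preliminaries

This section collects the algebra and the notion of solution used below.

### 2.1. Quaternions

Write $\boldsymbol q=\eta+\boldsymbol\mu$, where $\eta=\operatorname{Re}\boldsymbol q$ and $\boldsymbol\mu$ is pure imaginary. Then $\boldsymbol q^*=\eta-\boldsymbol\mu$ and $\boldsymbol\mu^2=-\|\boldsymbol\mu\|^2$. Since $\langle\boldsymbol a,\boldsymbol b\rangle=\operatorname{Re}(\boldsymbol a^*\boldsymbol b)=\operatorname{Re}(\boldsymbol b\boldsymbol a^*)$, all $\boldsymbol a,\boldsymbol b\in\mathbb H$ satisfy

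$$
\langle\boldsymbol a,\boldsymbol a\boldsymbol b\rangle=\langle\boldsymbol a,\boldsymbol b\boldsymbol a\rangle=\|\boldsymbol a\|^2\operatorname{Re}\boldsymbol b. \tag{1}
$$

### 2.2. Dual quaternions

A dual quaternion is $\underline{\boldsymbol q}=\boldsymbol q+\varepsilon\boldsymbol q'$, where $\boldsymbol q=\eta+\boldsymbol\mu$, $\boldsymbol q'=\eta'+\boldsymbol\mu'$, and $\varepsilon$ is central with $\varepsilon^2=0$. Its conjugate is $\underline{\boldsymbol q}^*=\boldsymbol q^*+\varepsilon\boldsymbol q'^*$. The unit dual quaternions form the set

$$
\underline{\boldsymbol S}=\{\underline{\boldsymbol q}:\ \underline{\boldsymbol q}\,\underline{\boldsymbol q}^*=1\}=\{\underline{\boldsymbol q}:\ \|\boldsymbol q\|=1,\ \langle\boldsymbol q,\boldsymbol q'\rangle=0\}.
$$

The pose with attitude $\boldsymbol q$ and body-frame translation $\boldsymbol p$ is represented by $\pm(\boldsymbol q+\frac{\varepsilon}{2}\boldsymbol q\boldsymbol p)$.

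### 2.3. Rigid motion and hybrid solutions

The kinematics are $\dot{\underline{\boldsymbol q}}=\frac12\underline{\boldsymbol q}\,\underline{\boldsymbol\omega}$. The input is the twist $\underline{\boldsymbol\omega}$, which satisfies $\underline{\boldsymbol\omega}^*=-\underline{\boldsymbol\omega}$.

A hybrid system has a flow set $C$, a flow map $F$, a jump set $D$ and a jump map $G$. As in [4], a solution $x(t,j)$ is indexed by the elapsed time $t$ and the number $j$ of jumps. Between jumps it is locally absolutely continuous, with $x\in C$ and $\dot x\in F(x)$ for almost every $t$. At a jump, $x\in D$ and $x^+\in G(x)$.

A solution is *maximal* if it cannot be extended. A compact set is *globally asymptotically stable* if it is Lyapunov stable and every maximal solution has unbounded domain and converges to it.

## 3. Prior work on hybrid pose stabilization

Throughout the paper, $k_1,k_2>0$ and $\delta\in(0,1)$. The controller of [3] has a memory state $h\in\{-1,1\}$ and applies the twist

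$$
\underline{\boldsymbol\omega}=-k_1h\boldsymbol\mu-\varepsilon k_2\eta\boldsymbol\mu'. \tag{2}
$$

The state $x=(\underline{\boldsymbol q},h)$ lies in $X=\underline{\boldsymbol S}\times\{-1,1\}\subset\mathbb R^9$, and the closed loop $\mathcal H$ is

$$
\begin{aligned}
F(x)&=(\tfrac12\underline{\boldsymbol q}\,\underline{\boldsymbol\omega},\,0), & C&=\{x\in X:\ h\eta\ge-\delta\},\\
G(x)&=(\underline{\boldsymbol q},\,-h), & D&=\{x\in X:\ h\eta\le-\delta\}.
\end{aligned}
$$

In [3] a jump resets $h$ to the sign of $\eta$, which equals $-h$ on $D$. Measurement and modeling errors of size $\alpha\ge0$ are described by the system $\mathcal H_\alpha$ with data

$$
\begin{aligned}
F_\alpha(x)&=\overline{\mathrm{co}}\,F\big((x+\alpha\mathbb B)\cap C\big)+\alpha\mathbb B, & C_\alpha&=C+\alpha\mathbb B,\\
G_\alpha(x)&=G\big((x+\alpha\mathbb B)\cap D\big)+\alpha\mathbb B, & D_\alpha&=D+\alpha\mathbb B.
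\end{aligned}
$$

Define the following polynomials on $\mathbb R^9$, the last of which is the Lyapunov function of [3]:

$$
s=h\eta,\qquad \rho=\|\boldsymbol q'\|^2,\qquad V=2(1-s)+\rho.
$$

On $X$ we have $|s|\le1$ and $V=\|\underline{\boldsymbol q}-h\|^2$. This is the squared distance from $x$ to $\mathcal A=\{(1,1),(-1,-1)\}$. The results of [3] on this controller are as follows.

- **Stability** [3, Theorem 3]. The equilibria are $\underline{\boldsymbol q}=\pm1$, and they form an asymptotically stable set. The intended conclusion is global.
- **Jumps** [3, Lemma 5]. Solutions starting in a compact subset of $X$ have a bounded number of jumps.
- **Robustness** [3, Theorem 6]. There is $\beta\in\mathcal{KL}$ with the following property. Given a compact $K\subset X$ and $\Delta>0$, for all sufficiently small $\alpha>0$ every solution of $\mathcal H_\alpha$ starting in $K$ satisfies, throughout its domain,

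$$
V(x(t,j))\le\beta\big(V(x(0,0)),\,t+j\big)+\Delta. \tag{3}
$$

We know of no other proof of these statements. Later work treats different controllers. Magro et al. [5] add a second logic variable, and Malladi, Butcher and Sanfelice [6] handle rigid body dynamics through a hybrid invariance principle. Zinage et al. [7] obtain semiglobal exponential estimates for a continuous tracking law.

Closest in method to our first step are Figueredo, Adorno and Ishihara [8], who estimate the attitude and translation errors separately for a continuous kinematic law. Their translation error decays at a constant rate, whereas under (2) the rate vanishes at $\eta=0$. The identities (4) below are also implicit in the formulas for $\dot\eta$ and $\dot V$ in [3]. We derive them without coordinates and use them as a closed system.

Our second step applies two familiar ideas. One is to modify a Lyapunov function so as to strengthen its decrease [9]. The other is that suitable decrease along both flows and jumps gives exponential stability [10] and input-to-state stability [11]. What is specific here is the factor $2-s$ and the degree count. No result of these works is used in the proofs.

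## 4. Robust global pose stability from two scalar equations

We begin with the reduction on which both theorems rest.

**Lemma 1.** *The equation $\dot x=F(x)$ leaves $X$ invariant, and on $X$ it gives*

$$
\dot s=\tfrac{k_1}{2}(1-s^2),\qquad \dot\rho=-k_2s^2\rho. \tag{4}
$$

*A jump from $D$ gives $s^+=-s\ge\delta$ and $\rho^+=\rho$.*

*Proof.* Invariance holds because $h$ is constant and $\frac{d}{dt}(\underline{\boldsymbol q}\,\underline{\boldsymbol q}^*)=\frac12\underline{\boldsymbol q}(\underline{\boldsymbol\omega}+\underline{\boldsymbol\omega}^*)\underline{\boldsymbol q}^*=0$. By (2),

$$
2\dot{\boldsymbol q}=-k_1h\,\boldsymbol q\boldsymbol\mu,\qquad 2\dot{\boldsymbol q}'=-k_1h\,\boldsymbol q'\boldsymbol\mu-k_2\eta\,\boldsymbol q\boldsymbol\mu'. \tag{5}
$$

The real part of the first equation gives $2\dot s=k_1\|\boldsymbol\mu\|^2=k_1(1-s^2)$. By (1), $\langle\boldsymbol q',\boldsymbol q'\boldsymbol\mu\rangle=0$ and

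$$
\langle\boldsymbol q',\boldsymbol q\boldsymbol\mu'\rangle=\langle\boldsymbol q',\boldsymbol q\boldsymbol q'\rangle-\eta'\langle\boldsymbol q',\boldsymbol q\rangle=\eta\rho.
$$

Hence $\dot\rho=\langle\boldsymbol q',2\dot{\boldsymbol q}'\rangle=-k_2\eta^2\rho=-k_2s^2\rho$. A jump only reverses $h$. ∎

**Theorem 2.** *Let $k_1,k_2>0$ and $\delta\in(0,1)$. The zeros of $F$ in $X$ are the points with $\underline{\boldsymbol q}=\pm1$. The set $\mathcal A$ is globally asymptotically stable for $\mathcal H$, and every solution of $\mathcal H$ jumps at most once.*

*Proof.* If $F(x)=0$, then (4) gives $s^2=1$ and $\rho=0$, so $\underline{\boldsymbol q}=\pm1$. Conversely, the twist (2) vanishes at $\pm1$.

By Lemma 1, $s$ never decreases and $\rho$ never increases along a solution. Thus $V$ never increases, and $\mathcal A$ is stable. After a jump $s\ge\delta$ forever, so there is no second jump.

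For the same reasons, a trajectory of $F$ starting in $C$ stays in a bounded part of $C$, and therefore exists for all $t\ge0$. Since $X=C\cup D$ and $G(D)\subset C$, every maximal solution ends with such a trajectory. Along it,

$$
\tfrac{d}{dt}(1-s)=-\tfrac{k_1}{2}(1+s)(1-s)\le-\tfrac{k_1}{2}(1-\delta)(1-s),
$$

so $s\to1$. Then eventually $\dot\rho\le-k_2\rho/2$, so $\rho\to0$. Hence $V\to0$. ∎

**Remark 3.** Stability of $\{\pm1\}$ can also be read with no condition on the initial memory state, and this version follows too. The distance $d$ from $\underline{\boldsymbol q}$ to $\{\pm1\}$ satisfies $d^2=2(1-|s|)+\rho\le V$, so $d\to0$. If initially $d^2<2(1-\delta)$, then $|s|>\delta$. In that case $V=d^2$ either at the start or after a forced immediate jump, so $d$ never exceeds its initial value.

This proves the main theorem of [3] and its bound on jumps. For robustness we want a decrease proportional to $V$. The function $V$ lacks this property, since $\dot V=-k_1$ at $s=0$ however large $\rho$ is. However, $s$ grows fastest exactly where $\rho$ stalls. This suggests defining

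$$
W=(2-s)V,\qquad \lambda=\tfrac14\min\left\{\tfrac{k_1}{2}(1-\delta),\ k_2,\ 2\delta\right\}\in(0,\tfrac12). \tag{6}
$$

On $X$ we have $\rho\le V\le W\le3V$.

**Lemma 4.** *For the system $\mathcal H$,*

$$
\dot W+\lambda W\le-\lambda\rho\ \text{ on } C,\qquad W^+-(1-\lambda)W\le-\lambda\rho\ \text{ on } D.
$$

*Proof.* On $C$ we have $\dot V\le0\le\dot s$, so

$$
\begin{aligned}
\dot W=(2-s)\dot V-\dot sV&\le\dot V-\dot s\rho\\
&=-\tfrac{k_1}{2}(1+s)\cdot2(1-s)-\left[k_2s^2+\tfrac{k_1}{2}(1-s^2)\right]\rho\ \le\ -4\lambda V.
\end{aligned}
$$

The last step holds because $1+s\ge1-\delta$ and the bracket is a convex combination of $k_2$ and $k_1/2$. On $D$ we have $V^+\le V$, so

$$
W^+-W\le(2+s)V-(2-s)V=2sV\le-4\lambda V.
$$

Add $\lambda W\le3\lambda V$ to each inequality and use $V\ge\rho$. ∎

**Theorem 5.** *Let $k_1,k_2>0$ and $\delta\in(0,1)$, and let $\lambda$ be given by (6). There are $\alpha^*,c>0$, depending only on $k_1,k_2,\delta$, such that for $0\le\alpha\le\alpha^*$ every solution of $\mathcal H_\alpha$ starting in $X$ satisfies*

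$$
V(x(t,j))\le6e^{-\lambda(t+j)}\,V(x(0,0))+c\alpha\qquad\text{for all }(t,j)\in\operatorname{dom}x. \tag{7}
$$

*In particular, (3) holds with $\beta(r,\tau)=6re^{-\lambda\tau}$ for every $K\subset X$, whenever $\alpha\le\min\{\alpha^*,\Delta/c\}$.*

*Proof.* Consider the following polynomials in $y,u,v\in\mathbb R^9$:

$$
\begin{aligned}
P(y,u,v)&=\langle\nabla W(y+u),\,F(y)+v\rangle+\lambda W(y+u),\\
Q(y,u,v)&=W(G(y)+v)-(1-\lambda)W(y+u).
\end{aligned}
$$

Both have degree at most two in the block $\boldsymbol q'$ of $y=(\boldsymbol q,\boldsymbol q',h)$. Indeed, $W$ has degree two in $\boldsymbol q'$ and $\partial W/\partial\boldsymbol q'$ has degree one. By (5), the $\boldsymbol q'$-component of $F$ is linear in $\boldsymbol q'$, and the other components do not involve $\boldsymbol q'$.

Let $L$ be the sum of the absolute values of all coefficients of $P$ and $Q$, and put $\alpha^*=\min\{1/5,\lambda/L\}$. Take $y\in X$ and $\|u\|,\|v\|\le\alpha\le\alpha^*$. Since $\|\boldsymbol q\|=|h|=1$, every monomial of $P$ or $Q$ that involves $u$ or $v$ has modulus at most $\alpha(1+\rho(y))$. The remaining terms add up to $P(y,0,0)$ or $Q(y,0,0)$, which Lemma 4 bounds by $-\lambda\rho(y)$ on $C$ and on $D$ respectively. As $-\lambda\rho+L\alpha(1+\rho)\le L\alpha$, we obtain

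$$
P(y,u,v)\le L\alpha\ \text{ for } y\in C,\qquad Q(y,u,v)\le L\alpha\ \text{ for } y\in D.
$$

Now set $u=x-y$. For fixed $x$ and $v$, the first inequality is affine in the vector $F(y)$, so it passes to the closed convex hull in $F_\alpha(x)$. The flows and jumps of $\mathcal H_\alpha$ therefore satisfy

$$
\dot W\le-\lambda W+L\alpha\ \text{ almost everywhere},\qquad W^+\le(1-\lambda)W+L\alpha.
$$

These inequalities say that $e^{\lambda t}(1-\lambda)^{-j}(W-L\alpha/\lambda)$ never increases along a solution. Its initial value is at most $3V(x(0,0))$, which is nonnegative. Since $1-\lambda\le e^{-\lambda}$,

$$
(2-s)V=W\le3e^{-\lambda(t+j)}V(x(0,0))+L\alpha/\lambda.
$$

Finally, solutions stay in $X+\alpha\mathbb B$, where $2-s\ge2-(1+\alpha)^2\ge1/2$. Dividing by $2-s$ gives (7) with $c=2L/\lambda$. ∎

**Remark 6.** For $\alpha=0$, estimate (7) is global exponential stability of $\mathcal A$. For $\alpha>0$ it still controls the error, although solutions may leave $X$. Indeed, on $X+\alpha\mathbb B$ with $\alpha\le1/5$,

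$$
\|\underline{\boldsymbol q}-h\|^2=V+\|\boldsymbol q\|^2+h^2-2\le V+5\alpha.
$$

## 5. A closed-form example

The unperturbed errors can be computed without simulation. Start half a turn from the target attitude, so that $s(0)=0$ and no jump occurs. By (4), $\dot\rho=(-k_2+2k_2\dot s/k_1)\rho$. Since $\rho=\|\boldsymbol p\|^2/4$, integration gives

$$
s(t)=\tanh\frac{k_1t}{2},\qquad \|\boldsymbol p(t)\|=\|\boldsymbol p(0)\|\exp\left(-\frac{k_2}{2}\Big(t-\frac{2}{k_1}s(t)\Big)\right).
$$

The stall at $s=0$ thus delays the decay of the translation error by less than $2/k_1$, whatever the initial distance.

## 6. Conclusion

The stability of the kinematic controller of [3] follows from two monotone scalar quantities, and its robustness follows from the single function $(2-s)V$. The proofs cover all positive gains and all hysteresis parameters in $(0,1)$. They also give an explicit exponential rate and a perturbation margin common to all initial poses. The reduction relies on the twist being the control input, and we make no claim about bodies driven by forces and torques.
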